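# The Depth of Asynchronous Acknowledgements

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous announcement logic, a statement of belief can acknowledge a message. The known acknowledgements gain a modal level with every round. We ask how deep purely epistemic messages must be in order to keep $m\ge2$ agents in step for $k$ rounds, and answer this for every finite connected S5 model whose states have distinct valuations. With two states the least modal depth is $k-1$ or $k$. With three or more states it is $\Theta(\log k)$ if $m=2$, and $\log_{m-1}\log k+O(1)$ if $m\ge3$. If only the agents speak, depth $\Omega(\log k)$ is needed for every $m$.

As an application, any sequence of public announcements can be simulated with acknowledgements of this small depth, once an unrelated three-state uncertainty is added to the model. The consecutive numbers puzzle shows that the dependence on the number of announcements is optimal.

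## 1 Introduction

How complicated must the messages be that keep a group of agents in step, if there is no clock and the messages can only speak of facts and beliefs? In public announcement logic [13] the question does not arise, since everyone receives a message when it is sent. Knight, Maubert and Schwarzentruber [10], and Balbiani, van Ditmarsch and Fernández González [2], separate the two events. Messages are true when sent, and each agent receives them in order, at her own pace.

The authors of [2] observe that some synchrony can then be recovered. A message reporting a belief cannot be sent before that belief is acquired, so it may serve as an acknowledgement. They use this to approximate common knowledge and to solve the muddy children puzzle [2, Sections 3.3, 5.2, 5.3]. In both cases each round quotes the previous round under a further modality, so that $k$ rounds take modal depth linear in $k$. Later work on the logic treats quantification over histories [3] and axiomatization [4]. We know of no smaller upper bound, and of no lower bound. Given the correspondence between message chains and nested knowledge [6], one might expect linear depth to be unavoidable. The following example shows that it is not.

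Anne ($a$) knows whether $p$, Bill ($b$) knows whether $q$, and both atoms are true. Anne announces $p$, and from then on they take turns. Anne always acknowledges the last message. Bill is deliberately vague. As message number $2j$ he says:

> I have received at least $j$ messages, and if $q$ is true I have received all $2j-1$.

As $q$ is true, he cannot say this until he is up to date. But Anne does not know $q$. She believes that Bill has received $j$ messages exactly from the moment she has received $2j$. Bill *considers it possible* that she has received $2j$ messages once he has received $2j$ himself, and he *believes* it once he has received $2j+1$.

So two more modalities turn a formula for "Bill has received $j$ messages" into one for $2j$ or for $2j+1$. For $j=1$ there is such a formula, namely $B_bp$. All numerals in the conversation can therefore be replaced by epistemic formulas that spell out their binary expansions.

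A third agent makes a larger difference. An outside announcer can say "Bill has received $i$ messages or Cath has received $j$", and thus name a moment by a pair of much earlier moments. Our main result (Theorem 14) is that these two devices are optimal, and that three states suffice for them. For finite connected S5 models with distinct valuations, the least depth for $k$ rounds is as follows.

| | two agents | $m\ge3$ agents |
|---|---|---|
| two states | $k-1$ or $k$ | $k-1$ or $k$ |
| three or more states | $\Theta(\log k)$ | $\log_{m-1}\log k+O(1)$ |

Section 2 recalls the logic and defines acknowledgements. Section 3 bounds how often beliefs can change, which gives our lower bounds. Section 4 constructs shallow acknowledgements and proves the main result. Section 5 applies it to public announcements and to consecutive numbers, and Section 6 relates it to distributed computing. Two longer proofs are in the Appendix.

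## 2 Syntax and semantics

### 2.1 Formulas, models and histories

Fix a set $A$ of $m\ge2$ agents. *Epistemic formulas* are built from atoms by the Boolean connectives and the modalities $B_x$ for $x\in A$. We put $\hat B_x=\neg B_x\neg$, and write $\deg\varphi$ for the modal depth and $|\varphi|$ for the length of $\varphi$.

All formulas in this paper are epistemic. The full language of [2] also has reception modalities, with which an announcer can say outright that no message is pending. Our subject is what can be done with beliefs alone.

All models $M=(W,\sim,V)$ are S5 models, so each $\sim_x$ is an equivalence relation. Its classes $[w]_x$ are the *$x$-cells*. The *width* of $M$ is the supremum of the sizes of its cells. Logarithms are binary unless indicated.

We recall the semantics of [2]. A *history* is a finite word over agents and formulas in which no prefix contains more occurrences of any one agent than formulas. The $n$-th occurrence of $x$ is her reception of the $n$-th formula. Let $|\alpha|_x$ be the number of occurrences of $x$ in $\alpha$, let $\alpha{\upharpoonright}_!$ be the sequence of formulas in $\alpha$, and let $\alpha{\upharpoonright}_{!x}$ consist of the first $|\alpha|_x$ of these. The *view relation* is
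$$\alpha\triangleright_x\beta\quad\text{iff}\quad \beta{\upharpoonright}_!=\beta{\upharpoonright}_{!x}=\alpha{\upharpoonright}_{!x}.$$
A state $w$ *agrees* with $\alpha$, written $w\bowtie\alpha$, if $w,\beta\models\psi$ whenever $\beta\psi$ is a prefix of $\alpha$. Atoms and connectives are interpreted as usual, and
$$w,\alpha\models B_x\psi\quad\text{iff}\quad v,\beta\models\psi\text{ whenever }w\sim_xv,\ \alpha\triangleright_x\beta\text{ and }v\bowtie\beta .$$
This simultaneous recursion is well-founded [2, Section 3].

### 2.2 Conversations and timetables

**Definition 1 (Conversation).** A *conversation* is a finite or infinite sequence $\sigma=\varphi_1\varphi_2\dots$ of formulas, called *messages*. Its *depth* is the supremum of their depths. A *statement by $x$* is a Boolean combination of formulas of the form $B_x\psi$. A *dialogue* is a conversation in which each message is a statement by some agent, its *speaker*.

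The *cut* of a history $\alpha$ is the tuple $(|\alpha|_x)_{x\in A}$. Cuts are ordered coordinatewise, and ${\uparrow}X$ is the upward closure of $X$ in $\mathbb N^A$. We write $\bar n$ for the constant cut, and $c\wedge n$ for $c$ with every entry capped at $n$. A *level* is a natural number not exceeding the length of the conversation at hand.

Given $M$ and $\sigma$, let $U_n(w)$ be the set of cuts of the histories that agree with $w$ and whose formulas are exactly $\varphi_1\dots\varphi_n$. This family of sets is the *timetable of $\sigma$*. We call $w$ *alive at $n$* if $U_n(w)\neq\emptyset$, and *dead at $n$* otherwise.

If $\alpha{\upharpoonright}_!$ is a prefix of $\sigma$, the view of $x$ from $\alpha$ depends only on $|\alpha|_x$. So truth at $(w,\alpha)$ depends only on $w$ and the cut $c$ of $\alpha$ (compare [2, Section 5.6]). We may thus write $w,c\models\varphi$, and then
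$$w,c\models B_x\psi\quad\text{iff}\quad v,e\models\psi\text{ for all }v\sim_xw\text{ and all }e\in U_{c_x}(v)\text{ with }e_x=c_x.\tag{1}$$

More generally, a *timetable* is any family of sets $U_n(w)\subseteq[0,n]^A$ with $U_0(w)=\{\bar0\}$. Clause (1) defines truth in any timetable. The next lemma allows us to write down a timetable first and verify it afterwards.

**Lemma 2.** *The timetable of $\sigma$ is the unique timetable such that, for all states $w$ and levels $n\geq1$,*
$$U_n(w)={\uparrow}G_n(w)\cap[0,n]^A,\quad\text{where }G_n(w)=\{c\in U_{n-1}(w)\mid w,c\models\varphi_n\}.\tag{2}$$

*Proof.* An agreeing history with $n$ messages consists of an agreeing history with $n-1$ messages at which $\varphi_n$ is true, followed by $\varphi_n$ and any available receptions. This gives (2). Truth at a cut in $[0,n-1]^A$ involves only $U_0,\dots,U_{n-1}$, so uniqueness follows by induction. ∎

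**Lemma 3.** *The timetable of a conversation has the following properties.*

1. *If $c\in U_n(w)$ and $n\ge1$, then $c\wedge(n-1)$ belongs to both $U_{n-1}(w)$ and $U_n(w)$.*
2. *If $w$ is alive at $n$, then $\bar j\in U_j(w)$ for all $j\le n$.*
3. *If all states are alive at $n$, then truth at $(w,c)$ is the same for all $c\in[0,n]^A$.*

*Proof.* For the first item take $e\in G_n(w)$ with $e\le c$. Then $e\le c\wedge(n-1)$, and both sets are upward closed within their boxes. The second item follows. The third is proved by induction on formulas: by the second item, every $v\sim_xw$ contributes at least one cut to (1). ∎

### 2.3 Acknowledgements

**Definition 4 (Acknowledgement).** For $n\ge1$, the message $\varphi_{n+1}$ is an *acknowledgement for $x$ at $s$* if $G_{n+1}(s)$ is nonempty and all its members $c$ have $c_x=n$. A conversation is *in step at $s$* if every message after the first is an acknowledgement for every agent at $s$.

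So a conversation of at least two messages is in step at $s$ if it can be held there, and only in such a way that everyone receives each message before the next is sent.

By (1), the value of $B_x\psi$ at $(w,c)$ depends only on the cell $[w]_x$ and the level $c_x$. We say that $B_x\psi$ *changes at $n$* in an $x$-cell if its values there at levels $n-1$ and $n$ differ.

**Lemma 5.** *If $\varphi_{n+1}$ is an acknowledgement for $x$ at $s$, then some subformula $B_x\psi$ of $\varphi_{n+1}$ changes at $n$ in $[s]_x$.*

*Proof.* Take $c\in G_{n+1}(s)$ and lower its $x$-entry to $n-1$. The resulting cut $c'$ lies above $c\wedge(n-1)$, so $c'\in U_n(s)$ by Lemma 3. It is not in $G_{n+1}(s)$. Hence $\varphi_{n+1}$ is true at $(s,c)$ and false at $(s,c')$, and these cuts differ only for $x$. ∎

## 3 Results for changes of belief

Fix a model of finite width $\Delta$ and a conversation. For an $x$-cell $K$, let $X_d(K)$ be the set of levels at which some formula $B_x\psi$ of depth at most $d$ changes in $K$. Divide the levels into intervals by starting a new interval at each member of $X_d(K)$. These intervals are the *$d$-blocks* of $K$. Let $\lambda_d$ be the supremum of the number of $d$-blocks of a cell. In particular $\lambda_0=1$.

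By construction, the formulas of depth at most $d$ true at $(w,c)$ are determined by $w$ and, for each agent $y$, the $d$-block of $[w]_y$ containing $c_y$.

**Theorem 6 (Number of changes).**

1. *If $m=2$, then $\lambda_d\le(2\Delta+1)^d$.*
2. *If $m\ge3$, then $\lambda_d\le(2\Delta+1)^{(m-1)^d}$.*
3. *If every nonempty $U_n(w)$ has a least element, then $\lambda_d\le(2m\Delta)^d$. This holds for every dialogue.*

*Proof.* Let $K$ be an $x$-cell and $w\in K$. Consider tuples $(I_y)_{y\ne x}$ in which $I_y$ is a $d$-block of $[w]_y$. Let $Y_n(w)$ be the set of those tuples for which some $c\in U_n(w)$ has $c_x=n$ and $c_y\in I_y$ for all $y\neq x$. By (1), if $n\in X_{d+1}(K)$, then either $n\in X_d(K)$ or $Y_n(w)\ne Y_{n-1}(w)$ for some $w\in K$. We count the changes of $Y_n(w)$.

Suppose that a tuple belongs to $Y_n(w)\setminus Y_{n-1}(w)$, with witness $c$. By Lemma 3, $c\wedge(n-1)$ would be a witness at level $n-1$, unless $n$ is the least element of some $I_y$. As every $I_y$ meets $[0,n]$, it follows that $n=\max_y\min I_y$.

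So tuples enter at no more than $(m-1)(\lambda_d-1)$ levels. Moreover each tuple enters at most once, and a tuple in $Y_0(w)$ never enters. Hence each tuple leaves at most once. The number of changes of $Y_n(w)$ is therefore at most
$$(m-1)(\lambda_d-1)+\lambda_d^{m-1}\le2\lambda_d^{m-1}.$$
Summing over $w\in K$ gives
$$\lambda_{d+1}\le\lambda_d+2\Delta\lambda_d^{m-1}\le(2\Delta+1)\lambda_d^{m-1}.$$
The first two items follow, since $\sum_{i<d}(m-1)^i\le(m-1)^d$ for $m\ge3$.

For the third item let $h(n)$ be the least element of $U_n(w)$ while $w$ is alive. It is nondecreasing in $n$. Now $Y_n(w)$ consists of the tuples in which each $I_y$ meets $[h_y(n),n]$. It changes only when $w$ dies, or when $n$ or $h_y(n)$ moves into a later block of $[w]_y$ for some $y\ne x$. Thus
$$\lambda_{d+1}\le\lambda_d+\Delta\bigl(1+2(m-1)(\lambda_d-1)\bigr)\le2m\Delta\lambda_d .$$
Finally, a statement by one agent constrains only that agent's entry of the cut. If $U_{n-1}(w)$ has a least element, then $G_n(w)$ is therefore empty or has one too. ∎

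In [2, Section 5.1] it is shown that beliefs in positive formulas are correct. On models of finite width this extends to all formulas in the limit, even if the agents never catch up with the messages.

**Corollary 7 (Beliefs converge).** *Let $M$ have finite width, and let $s$ be alive at all levels of an infinite conversation. Let $c^1,c^2,\dots$ be cuts all of whose entries tend to infinity. For every $\varphi$, the value of $\varphi$ at $(s,c^i)$ is eventually constant, and $B_x\varphi\to\varphi$ is eventually true.*

*Proof.* Let $d=\deg\varphi+1$, and choose $n$ above all members of the finite sets $X_d([s]_y)$. For large $i$, the pairs $(s,c^i)$ and $(s,\bar n)$ satisfy the same formulas of depth at most $d$. The latter satisfies $B_x\varphi\to\varphi$, because $\bar n\in U_n(s)$. ∎

For a single formula there is a bound in terms of its length.

**Proposition 8.** *A formula $\theta=B_x\psi$ changes at most $|\theta|(2\Delta)^{\deg\theta}$ times in any $x$-cell.*

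*Proof.* We use induction on $\theta$. Let $\theta_1,\dots,\theta_r$ be the outermost modal subformulas of $\psi$. Suppose that $\theta$ turns from true to false at $n$ in $K$. Then $\psi$ is false at some $(w,c)$ with $w\in K$, $c\in U_n(w)$ and $c_x=n$. By Lemma 3 it is true at $(w,c\wedge(n-1))$. So some $\theta_i$ changes at $n$ in a cell of $w$.

Changes in the two directions alternate. The total number is thus at most
$$1+2\Delta\sum_i|\theta_i|(2\Delta)^{\deg\theta-1}\le|\theta|(2\Delta)^{\deg\theta}.\qquad∎$$

Call $\varphi_n$ *effective at $w$* if ${\uparrow}U_n(w)\ne{\uparrow}U_{n-1}(w)$. By (2), this means that $\varphi_n$ is false at $(w,c)$ for some minimal $c\in U_{n-1}(w)$.

**Proposition 9 (Effective messages).** *Let the conversation have depth at most $d$.*

1. *At each state, at most $\lambda_d^m$ messages are effective.*
2. *If all messages come from a finite set $\Phi$, then at most $\sum_{i=1}^{\lambda_d^m}|\Phi|^i$ messages are effective anywhere in the model.*

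*Proof.* Fix $w$. Call a cut a *corner* if each of its entries $c_y$ is the least element of a $d$-block of $[w]_y$. We show by induction on $n$ that the minimal elements of $U_n(w)$ are corners.

Let $c$ be minimal in $U_n(w)$, with $n\geq1$, so that $c\in G_n(w)$. Round its entries down within their blocks to obtain a corner $c'$. Some corner in $U_{n-1}(w)$ lies below $c$, hence below $c'$. So $c'\in U_{n-1}(w)$. Since $\varphi_n$ has the same value at $c$ and $c'$, we get $c'\in G_n(w)$, and so $c=c'$.

Each message effective at $w$ thus removes a corner from the decreasing sets ${\uparrow}U_n(w)$. There are at most $\lambda_d^m$ corners, which proves the first item.

Let $n_1<n_2<\dots$ be the numbers of the messages effective at $w$, and let $n_0=0$. Between two of these the minimal cuts stay the same. Hence $n_{i+1}$ is the first occurrence after $n_i$ of the formula $\varphi_{n_{i+1}}$. So $n_i$ is determined, without reference to $w$, by the word $\varphi_{n_1}\dots\varphi_{n_i}\in\Phi^i$. Counting these words proves the second item. ∎

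By Theorem 6, the second bound does not depend on the size of the model. With public announcements, in contrast, a single formula can be informative infinitely often on a model of width two (Section 5.2).

## 4 Shallow acknowledgements

### 4.1 Counting with beliefs

In this subsection we work in an arbitrary timetable that is *regular*, meaning that it satisfies item 2 of Lemma 3. For a Boolean formula $\kappa$, a *$\kappa$-state* is a state satisfying it. A formula $\theta$ *reads $n$ for $x$ on $\kappa$* if, for every $\kappa$-state $w$ alive at a level $l$ and every $c\in[0,l]^A$,
$$w,c\models\theta\quad\text{iff}\quad c_x\ge n .$$

An agent never considers that others have received more than she has, but always considers that they have received as much. This lets us pass a reading from one agent to another.

**Lemma 10 (Transfer).** *Let $\theta$ read $n$ for $y$ on $\kappa$. Suppose that, for every $l$, each $\kappa'$-state alive at $l$ is $\sim_x$-related to a $\kappa$-state alive at $l$. Then $\hat B_x(\kappa\wedge\theta)$ reads $n$ for $x$ on $\kappa'$. In particular this holds for $\kappa'=\kappa$.*

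*Proof.* Let $w$ be a $\kappa'$-state alive at $l$, and let $c_x=j\le l$. A witness $(v,e)$ for the diamond satisfies $n\le e_y\le j$. Conversely, if $j\ge n$, then the $\kappa$-state provided by the assumption, together with the cut $\bar j$, is a witness. ∎

Fix distinct agents $a,b$ and mutually exclusive Boolean formulas $F,S$. We call $F$-states *fast* and $S$-states *slow*. A *pattern* is a sequence of sets $\Pi_l\subseteq[0,l]^A$.

**Definition 11.** A regular timetable *follows* the pattern $\Pi$ if, for every level $l$:

- each slow state $w$ alive at $l$ has $U_l(w)=\Pi_l$;
- each fast state alive at $l$ is $\sim_a$-related to a slow state alive at $l$.

In such a timetable, suppose that $T^b_n$ reads $n$ for $b$ on $S$. Two applications of Lemma 10 show that
$$R^x_n:=\hat B_x\bigl((F\vee S)\wedge\hat B_a(S\wedge T^b_n)\bigr)\tag{3}$$
reads $n$ for $x$ on $F\vee S$. It is a statement by $x$. We put $R^x_0=\top$.

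For $l\ge2$, a formula $P$ *enforces* $\Pi_l$ if, at every slow state $w$ alive at $l-1$,
$$\Pi_l={\uparrow}\{c\in\Pi_{l-1}\mid w,c\models P\}\cap[0,l]^A .$$

We use two patterns. Both have $\Pi_1=[0,1]^A$ and $\bar l\in\Pi_l$ for all $l$.

**The binary pattern** is the one from the introduction:
$$\Pi_l=\{c\in[0,l]^A\mid c_b\ge\lfloor l/2\rfloor,\ c_a\ge2\lfloor(l-1)/2\rfloor\}.$$
Given a formula $T^b_1$, define for $j\ge1$ and $l\ge2$:
$$\begin{aligned}
T^b_{2j}&=\hat B_b\bigl(S\wedge B_a(S\to T^b_j)\bigr),\\
T^b_{2j+1}&=B_b\bigl(S\to B_a(S\to T^b_j)\bigr),\\
P_l&=R^b_{\lfloor l/2\rfloor}\wedge R^a_{2\lfloor(l-1)/2\rfloor}.
\end{aligned}$$

**Lemma 12.** *Let a timetable follow the binary pattern, and let $T^b_1$ read $1$ for $b$ on $S$. Then $T^b_n$ reads $n$ for $b$ on $S$, and $P_l$ enforces $\Pi_l$. For $n,l\le k$, the formulas $R^x_n$ and $P_l$ have length $O(\log k)$.*

*Proof.* Assume the claim for $j$. Among the cuts $e\in\Pi_i$ with $e_a=i$, the least $b$-entry is $\lfloor i/2\rfloor$. This is at least $j$ iff $i\ge2j$. So $B_a(S\to T^b_j)$ reads $2j$ for $a$ on $S$, and Lemma 10 gives the claim for $2j$.

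Among the cuts $e\in\Pi_i$ with $e_b=i$, the least $a$-entry is $\max\{0,2\lfloor(i-1)/2\rfloor\}$. This is at least $2j$ iff $i\ge2j+1$, which gives the claim for $2j+1$.

The formula $P_l$ expresses the two bounds defining $\Pi_l$. These are nondecreasing in $l$ and at most $l-1$, so $P_l$ enforces $\Pi_l$. Each binary digit of $n$ adds a bounded number of symbols to $T^b_n$. ∎

**The shell pattern** requires $m\ge3$. List $\mathbb N^{m-1}$ as $z^2,z^3,\dots$, ordered by largest entry, then by sum of entries, then arbitrarily. The idea of enumerating by shells is that of Rosenberg and Strong [14]. Put $E_l=\{z^2,\dots,z^l\}$, so that $E_0=E_1=\emptyset$. Each $E_l$ is downward closed. If the largest entry of $z^n$ is $j$, then at least $j^{m-1}$ tuples precede it. Hence
$$\text{every entry of }z^n\text{ is at most }(n-2)^{1/(m-1)}\le n-2.\tag{4}$$

Fix an order on $A$. Let $c_{-x}\in\mathbb N^{m-1}$ be the cut $c$ without its $x$-entry, and let $z^n_{x,y}$ be the entry of $z^n$ in the position that $y$ occupies in $c_{-x}$. The pattern is
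$$\Pi_l=\{c\in[0,l]^A\mid c_{-x}\notin E_l\text{ for all }x\in A\}.$$
Given formulas $T^x_1$ for all $x$, define for $n,l\ge2$:
$$H^x_n=\bigvee_{y\ne x}T^y_{z^n_{x,y}+1},\qquad T^x_n=B_x(S\to H^x_n),\qquad P_l=\bigwedge_{x\in A}H^x_l .$$
By (4), the indices occurring in $H^x_n$ are less than $n$.

**Lemma 13.** *Let a timetable follow the shell pattern, and let each $T^x_1$ read $1$ for $x$ on $S$. Then $T^x_n$ reads $n$ for $x$ on $S$, and $P_l$ enforces $\Pi_l$. For $n,l\le k$, the formulas $R^x_n$ and $P_l$ have depth at most $\log_{m-1}\log k+O(1)$ and length $O(\log k)$.*

*Proof.* Assume the first claim below $n$. Then $H^x_n$ expresses $c_{-x}\not\le z^n$ at living slow states. So $T^x_n$ holds there at level $j$ iff no $e\in\Pi_j$ has $e_x=j$ and $e_{-x}\le z^n$.

If $j\ge n$ there is no such $e$, since all tuples below $z^n$ lie in $E_j$. If $j<n$, define $e$ by $e_x=j$ and $e_{-x}=z^n\wedge j$. By (4), no tuple in $E_j$ has an entry $j$. For $y\neq x$, the tuple $e_{-y}$ has such an entry. The tuple $e_{-x}$ either has such an entry or equals $z^n\notin E_j$. So $e\in\Pi_j$, and $T^x_n$ fails. This proves the first claim.

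The cuts in $\Pi_{l-1}$ satisfying $P_l$ are those of $\Pi_l\cap[0,l-1]^A$. The set $\Pi_l$ is upward closed in $[0,l]^A$. If $c\in\Pi_l$, then also $c\wedge(l-1)\in\Pi_l$: each $c_{-x}$ is either unchanged or acquires an entry $l-1$, which keeps it outside $E_l$ by (4). So $P_l$ enforces $\Pi_l$.

By (4), an index $n'$ occurring in $H^x_n$ satisfies $n'-1\le(n-1)^{1/(m-1)}$. Starting from an index at most $k$, we therefore reach an index at most $3$ within $\lceil\log_{m-1}\log k\rceil$ steps, and index $1$ within two more. Each step adds one modality and branches $m-1$ ways. The bounds on depth and length follow. ∎

### 4.2 Conversations in step

For $k\ge2$, let $D(k)$ be the least depth of a conversation of $k$ messages that is in step at a given state. On a one-state model there is no such conversation, by Lemmas 3 and 5.

**Theorem 14 (Depth of synchronization).** *Let $M$ be a finite connected S5 model in which distinct states have distinct valuations, and let $s$ be any state.*

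1. *If $M$ has two states, then $k-1\le D(k)\le k$.*
2. *If $M$ has at least three states and $m=2$, then $D(k)=\Theta(\log k)$.*
3. *If $M$ has at least three states and $m\ge3$, then $D(k)=\log_{m-1}\log k+O(1)$.*

*In the last two cases the upper bounds are achieved with messages of length $O(\log k)$, and some message of length $\Omega(\log k)$ is unavoidable. The constants may depend on $M$ and $m$.*

*Proof.* Every state is defined by a Boolean formula. Let $F$ define $s$.

*Lower bounds in items 2 and 3.* Let a conversation of $k$ messages and depth $d$ be in step at $s$. By Lemma 5, the levels $1,\dots,k-1$ belong to $X_d([s]_x)$. So $k\le\lambda_d$, and Theorem 6 gives the bounds on depth.

Now let all messages have length at most $\ell$. After identifying atoms with the same extension, there are $2^{O(\ell)}$ formulas of length at most $\ell$. Each such formula $B_x\psi$ changes $2^{O(\ell)}$ times in $[s]_x$, by Proposition 8. Lemma 5 then gives $k\le2^{O(\ell)}$.

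*Upper bounds in items 2 and 3.* By connectedness there are a state $t\ne s$ and an agent $a$ with $s\sim_at$. There are also $u\notin\{s,t\}$, $v\in\{s,t\}$ and an agent $g$ with $u\sim_gv$. Let $S$ define $t$, let $\kappa$ define $v$, and choose $b\ne a$. Let $\Pi$ be the binary pattern if $m=2$, and the shell pattern otherwise. Consider the timetable given for $l\ge1$ by
$$U_l(s)=\{l-1,l\}^A,\qquad U_l(t)=\Pi_l,\qquad U_l(w)=\emptyset\text{ for all other }w .$$
It is regular and follows $\Pi$.

At $v$, the formula $B_g(F\vee S)$ is false at level $0$, because of $u$, and true at all later levels. By two applications of Lemma 10,
$$T^x_1:=\hat B_x\bigl(S\wedge\hat B_a(\kappa\wedge B_g(F\vee S))\bigr)$$
reads $1$ for $x$ on $S$. So Lemma 12 or 13 applies. Take the messages
$$\varphi_1=F\vee S,\qquad\varphi_l=\Bigl(F\to\bigwedge_{x\in A}R^x_{l-1}\Bigr)\wedge(S\to P_l)\quad(l\ge2).\tag{5}$$
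Equation (2) holds at level $1$ by inspection. At later levels it holds at $t$ because $P_l$ enforces $\Pi_l$, and at $s$ because $G_l(s)=\{\overline{l-1}\}$. By Lemma 2 this is the timetable of (5), and so (5) is in step at $s$. Depth and length are as stated in Lemmas 12 and 13.

*Item 1.* Let $u$ be the other state, with $u\sim_gs$. In a conversation in step at $s$, the state $u$ is dead at $1$, by Lemmas 3 and 5. So the timetable is forced: $U_l(u)=\emptyset$ and $U_l(s)=\{l-1,l\}^A$ for $1\le l\le k$.

In this timetable, a formula of depth at most $d$ has the same value at $(s,c)$ for all $c\in[d,k]^A$. This follows by induction on $d$, since from a level at least $d+1$ clause (1) reaches only pairs $(s,e)$ with $e\in[d,k]^A$. The message $\varphi_k$ distinguishes $\overline{k-1}$ from $\overline{k-2}$, so its depth is at least $k-1$.

For the upper bound define $N^x_1=\hat B_x(F\wedge B_gF)$ and $N^x_{n+1}=B_x(F\to N^y_n)$, where $y$ is any agent other than $x$. By Lemma 10 and induction, $N^x_n$ reads $n$ for $x$ on $F$ in this timetable. By Lemma 2, the messages $\varphi_1=F$ and $\varphi_{n+1}=\bigwedge_xN^x_n$ are in step at $s$. The first $k$ of them have depth at most $k$. ∎

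### 4.3 Dialogues

Let $Q$ be the model of the introduction. Its states are the four valuations of $p$ and $q$. Anne can tell only the value of $p$, and Bill only that of $q$. The relations of any further agents are arbitrary equivalences.

**Theorem 15 (Dialogues).**

1. *On a model of finite width $\Delta$, a dialogue containing $k\geq1$ acknowledgements at some state has depth at least $\log(k/m)/\log(2m\Delta)$.*
2. *On $Q$ there is an infinite dialogue, in which Anne and Bill alternate, such that every message after the first is an acknowledgement for its speaker at $pq$. Its $n$-th message has length $O(\log n)$.*

*Proof.* By Lemma 5 there are fewer than $\lambda_d$ acknowledgements for each agent. The first item thus follows from Theorem 6(3).

For the second item put $F=p\wedge q$, $S=p\wedge\neg q$ and $T^b_1=B_bp$, and use the binary pattern. For $j\geq1$ the messages are
$$\varphi_1=B_ap,\qquad\varphi_{2j}=(B_bq\to R^b_{2j-1})\wedge R^b_j,\qquad\varphi_{2j+1}=R^a_{2j}.\tag{6}$$
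Consider the timetable in which the $\neg p$-states are dead from level $1$, the slow state has the sets $\Pi_l$, and the fast state has the sets
$$\Gamma_l=\{c\in[0,l]^A\mid c_b\ge2\lfloor l/2\rfloor-1,\ c_a\ge2\lfloor(l-1)/2\rfloor\}.$$
Lemma 12 applies to it, and $B_bq$ is always true at the fast state and false at the slow state. So $\varphi_{2j}$ expresses $c_b\ge2j-1$ at the fast state and $c_b\ge j$ at the slow state, while $\varphi_{2j+1}$ expresses $c_a\ge2j$ at both. This verifies (2) and the claim about acknowledgements. ∎

## 5 Simulating public announcements

### 5.1 A general simulation

For models $M$ and $C$ over disjoint sets of atoms, the product $M\times C$ has pairs as states, componentwise relations, and the combined valuation. We think of $C$ as uncertainty about an unrelated matter. Let $C_3$ have three states $s,t,u$ with distinct valuations, which no agent can distinguish.

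Publicly announcing $\psi_1,\dots,\psi_k$ in $M$ leaves the sets $W_0=W$ and $W_i=\{w\in W_{i-1}\mid M|W_{i-1},w\models\psi_i\}$, where truth in the restriction $M|W_{i-1}$ is ordinary Kripke truth.

**Theorem 16 (Simulation).** *Let $M$ be any S5 model, and let $\psi_1,\dots,\psi_k$ have depth at most $h\ge1$. There is a conversation of $kh+2$ messages on $M\times C_3$ after which exactly the states in $W_k\times\{s\}$ are alive. Its depth is at most $\max\{h,d\}$, where $d=O(\log(kh+1))$ if $m=2$, and $d=\log_{m-1}\log(kh+1)+O(1)$ if $m\ge3$. The conversation does not depend on $M$.*

*Proof.* Let $F$ and $S$ define $s$ and $t$ in $C_3$. Put $T^x_1=B_x(F\vee S)$, and choose $\Pi$ as in Theorem 14. Let $\theta^F$ result from $\theta$ by recursively replacing each $B_x\eta$ with $B_x(F\to\eta^F)$. Take the first $kh+1$ messages of (5), add the conjunct $F\to\psi_i^F$ to message $ih+1$ for $1\le i\le k$, and finish with the message $F$.

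We claim that for $1\le l\le kh+1$ the timetable is
$$U_l(w,u)=\emptyset,\qquad U_l(w,t)=\Pi_l,\qquad U_l(w,s)=\begin{cases}\{l-1,l\}^A&\text{if }w\in W_{\lfloor(l-1)/h\rfloor},\\ \emptyset&\text{otherwise.}\end{cases}$$
This timetable follows $\Pi$, and Lemma 12 or 13 applies. So to verify (2), it only remains to evaluate $\psi_i^F$ at the cut $\overline{ih}$.

Let $w\in W_{i-1}$, $\deg\theta\le r\le h$ and $c\in[(i-1)h+r,\,ih]^A$. We show by induction on $r$ that
$$(w,s),c\models\theta^F\quad\text{iff}\quad M|W_{i-1},w\models\theta .$$
In the modal case $r\geq1$, so the level $j=c_x$ satisfies $(i-1)h<j\le ih$. The fast states alive at $j$ are then those of $W_{i-1}\times\{s\}$. Their cuts lie in $\{j-1,j\}^A$, where the hypothesis for $r-1$ applies.

Taking $r=h$ proves the claim. The last message removes the slow states. ∎

### 5.2 Consecutive numbers

In the consecutive numbers puzzle [11], Anne and Bill hold adjacent natural numbers. We keep only one atom $o$, recording whose number is the larger. The model $\mathcal N$ has states $0,1,2,\dots$, with $o$ true at the odd ones. The $a$-cells are the sets $\{2j,2j+1\}$. The $b$-cells are $\{0\}$ and the sets $\{2j+1,2j+2\}$. Any further agents have the identity relation.

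Publicly announcing $k$ times that neither Anne nor Bill knows whether $o$ leaves the states $i\ge k$. This formula has depth one.

We now show that no method of simulation, whether or not it keeps the agents in step, improves on the growth in $k$ in Theorem 16. Let $\mathcal Z$ be the analogous model on all integers, in which the $b$-cell of $0$ is $\{-1,0\}$.

**Lemma 17 (Locality).** *Let $C$ be a finite model and $\sigma$ a finite conversation of depth at most $d$. Let $r$ be the number of messages effective somewhere in $\mathcal Z\times C$. Then $r\le2|C|\lambda_d^m$, with $\lambda_d$ taken in $\mathcal Z\times C$. The timetables of $\sigma$ on $\mathcal N\times C$ and on $\mathcal Z\times C$ coincide at all states $(i,v)$ with $i\ge(r+1)d$.*

See the Appendix for the proof.

**Theorem 18 (The simulation is optimal).** *Fix a finite model $C$. Suppose that after a conversation of depth $d$ on $\mathcal N\times C$, a state $(k,v)$ is alive and $(k-2,v)$ is dead. Then $d=\Omega(\log k)$ if $m=2$, and $d\ge\log_{m-1}\log k-O(1)$ if $m\ge3$.*

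*Proof.* The shift $i\mapsto i+2$ is an automorphism of $\mathcal Z\times C$. So Lemma 17 forces
$$k-2<(r+1)d\le(2|C|\lambda_d^m+1)\,d .$$
Apply Theorem 6 with $\Delta\le2|C|$. ∎

Finally let $A=\{a,b\}$, and let Anne and Bill do all the talking. A finite dialogue *solves the puzzle* at a state if that state is alive at the end and one of the agents, having received all messages, believes $o$ or believes $\neg o$ there. One irrelevant private bit for each agent turns out to make an exponential difference.

**Theorem 19 (Solving consecutive numbers).** *Let $A=\{a,b\}$.*

1. *A dialogue solving the puzzle at $k$ in $\mathcal N$ has depth at least $k/2$.*
2. *For any fixed finite $C$, a dialogue solving it at $(k,v)$ in $\mathcal N\times C$ has depth $\Omega(\log k)$.*
3. *At $(k,pq)$ in $\mathcal N\times Q$ it is solved by a dialogue of $k+2$ messages, each of length $O(\log k)$.*

This is also proved in the Appendix.

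## 6 Comparison to other work

**Sequence numbers.** Running a synchronous algorithm by means of acknowledgements is the idea of Awerbuch's synchronizers [1]. In such protocols a message can carry a header, and a single alternating bit often suffices [5]. Explicit round numbers are likewise used in the first asynchronous solution of muddy children in [15].

In the present logic a message has no header. It acts only through its truth conditions, and the facts never change. By Lemma 5 and Theorem 6, any finite stock of messages yields only boundedly many acknowledgements at a state of a model of finite width. On such models there is thus no epistemic alternating bit. This differs from impossibility results for headerless protocols such as [7], which concern unreliable channels. Ours are reliable and preserve order.

**Nested knowledge.** Chandy and Misra [6] and Halpern and Moses [8] relate the nesting of knowledge to the communication needed to attain it. Halpern and Zuck [9] transmit sequences using knowledge of small depth, but their acknowledgements refer to a new data item in each round. We measure the depth of the messages when no new facts are available. The slow state then takes the place of new facts, since its uncertainty about delay is renewed by every message.

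**Cuts.** The consistent cuts of a distributed computation form a lattice [12]. In a dialogue the sets $U_n(w)$ are also closed under meets. Theorem 6(3) shows that this property alone forces logarithmic depth on models of finite width. The doubly logarithmic bound depends on disjunctive messages, which destroy it.

## 7 Conclusions and further research

We determined the modal depth that acknowledgement by belief requires on finite connected S5 models with distinct valuations. The linear growth found in [2] is necessary on two states. A third state reduces it to logarithmic growth, and a third agent, given an outside announcer, to doubly logarithmic growth. The same rates govern the simulation of public announcements in the presence of finite unrelated uncertainty.

Three questions remain. Our logarithmic and doubly logarithmic lower bounds on depth hold on all models of finite width, but the classification does not cover finite models in which non-bisimilar states share a valuation. For two agents we have not determined the constant in $\Theta(\log k)$. And we have not characterized the models on which the agents alone can achieve logarithmic depth.

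## References

1. B. Awerbuch. Complexity of network synchronization. *Journal of the ACM* 32(4), 1985.
2. P. Balbiani, H. van Ditmarsch, S. Fernández González. Asynchronous announcements. arXiv:1705.03392.
3. P. Balbiani, H. van Ditmarsch, S. Fernández González. Quantifying over asynchronous information change. *Advances in Modal Logic* 13, 2020.
4. P. Balbiani, H. van Ditmarsch, C. Lerouvillois. Axiomatisation for an asynchronous epistemic logic with sending and receiving messages. arXiv:2510.02890, 2025.
5. K. Bartlett, R. Scantlebury, P. Wilkinson. A note on reliable full-duplex transmission over half-duplex links. *Communications of the ACM* 12(5), 1969.
6. K. M. Chandy, J. Misra. How processes learn. *Distributed Computing* 1(1), 1986.
7. A. Fekete, N. Lynch. The need for headers: an impossibility result for communication over unreliable channels. MIT/LCS/TM-428, 1990.
8. J. Halpern, Y. Moses. Knowledge and common knowledge in a distributed environment. *Journal of the ACM* 37(3), 1990.
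9. J. Halpern, L. Zuck. A little knowledge goes a long way: knowledge-based derivations and correctness proofs for a family of protocols. *Journal of the ACM* 39(3), 1992.
10. S. Knight, B. Maubert, F. Schwarzentruber. Reasoning about knowledge and messages in asynchronous multi-agent systems. *Mathematical Structures in Computer Science* 29(1), 2019.
11. J. E. Littlewood. *A Mathematician's Miscellany*. Methuen, 1953.
12. F. Mattern. Virtual time and global states of distributed systems. In *Parallel and Distributed Algorithms*, North-Holland, 1989.
13. J. Plaza. Logics of public communications. In *Proceedings of the 4th ISMIS*, 1989.
14. A. Rosenberg, H. Strong. Addressing arrays by shells. *IBM Technical Disclosure Bulletin* 14(10), 1972.
15. D. Trufaş et al. Asynchronous muddy children puzzle (work in progress). arXiv:2309.13808, 2023.

## Appendix: proof details

**Proof of Lemma 17.** The shift by two has $2|C|$ orbits on $\mathcal Z\times C$, so the bound on $r$ follows from Proposition 9(1).

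A state $(i,v)$ with $i\ge1$ has the same cells in both models, and their members have first component at least $i-1$. Induction on depth therefore gives:

> (∗) If the timetables coincide up to level $l$ at all states with $i\ge i_0\geq0$, then formulas of depth at most $d$ have the same value in both models at all states with $i\ge i_0+d$ and all cuts in $[0,l]^A$.

Let $n_1<\dots<n_r$ be the numbers of the messages effective in $\mathcal Z\times C$, and let $n_{r+1}$ be the length of $\sigma$ plus one. We show by induction on $j\le r$ that the timetables coincide up to level $n_{j+1}-1$ at all states with $i\ge(j+1)d$.

Let $j=0$. The messages before $n_1$ are true at the cut $\bar0$ throughout $\mathcal Z\times C$. By (∗) with $l=i_0=0$, they are true at $\bar0$ in $\mathcal N\times C$ for $i\ge d$. At these states both models thus have $U_n=[0,n]^A$ for $n<n_1$.

Let $j\ge1$, and let $w=(i,v)$ with $i\ge(j+1)d$. By the induction hypothesis and (∗), every message has the same value in both models at $(w,c)$ for $c\in[0,n_j-1]^A$. So $U_{n_j}(w)$ is the same in both, and its minimal elements lie in $[0,n_j-1]^A$. The messages strictly between $n_j$ and $n_{j+1}$ are not effective in $\mathcal Z\times C$, so they are true there at these minimal elements. They are then true at these elements in $\mathcal N\times C$ as well. Hence ${\uparrow}U_n(w)={\uparrow}U_{n_j}(w)$ in both models for $n_j\le n<n_{j+1}$.

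The case $j=r$ is the lemma. ∎

**Proof of Theorem 19.** *Items 1 and 2.* In $\mathcal Z\times C$, a statement by $x$ has the same value at $((i,v),c)$ and $((i',v),c)$ whenever $i\sim_xi'$. Every cell of $\mathcal Z$ contains both parities, and the shift by two is an automorphism. So the value of a statement does not depend on $i$, and neither does the timetable of a dialogue.

Suppose that $k>(r+1)d$ and that $(k,v)$ is alive at the end in $\mathcal N\times C$. By Lemma 17, the states $(k-1,v)$ and $(k+1,v)$ are then alive too, so neither agent believes $o$ or believes $\neg o$. A solution therefore requires $k\le(r+1)d$. Item 2 follows from the bound on $r$ and Theorem 6.

For item 1 let $C$ have one state. Before the first effective message, all states of $\mathcal Z$ are alive. By Lemma 3(3), the value of that message does not depend on the cut, and we saw that it does not depend on $i$. So it removes all states. Hence $r\le1$, and $k\le2d$.

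*Item 3.* Keep the notation of Theorem 15, and let
$$I_x=\hat B_x(F\wedge o)\wedge\hat B_x(F\wedge\neg o).$$
This holds at a level iff the $x$-cell contains fast states of both parities that are alive at that level. Modify (6) to
$$\varphi_1=B_ap,\qquad\varphi_{2j}=\bigl(B_bq\to(R^b_{2j-1}\wedge I_b)\bigr)\wedge R^b_j,\qquad\varphi_{2j+1}=R^a_{2j}\wedge I_a .$$
We claim that at each level $l\ge1$ the timetable is as follows.

- The fast state $(i,pq)$ has the set $\Gamma_l$ if $i\ge l-1$.
- The slow state $(i,p\bar q)$ has the set $\Pi_l$ if $i\ge2\lfloor(l-1)/2\rfloor$.
- All other states are dead.

This timetable follows the binary pattern, since $(i,p\bar q)$ is alive whenever $(i,pq)$ is. So Lemma 12 applies, and the constraints on cuts are those in the proof of Theorem 15. To verify (2) it remains to check which states survive. Level $1$ is immediate.

At a fast state, $\varphi_{2j}$ forces Bill's level to be $2j-1$. The fast states alive at that level have $i\ge2j-2$. Among them $I_b$ fails exactly for $i=2j-2$, whose $b$-cell contains no other living fast state. No slow state is removed. This gives the claimed level $2j$.

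The message $\varphi_{2j+1}$ forces Anne's level to be $2j$. At that level the living fast states have $i\ge2j-1$, and the living slow states have $i\ge2j-2$. Among these, $I_a$ fails exactly for $i\in\{2j-2,2j-1\}$. This gives the claimed level $2j+1$.

After $\varphi_1,\dots,\varphi_{k+1}$, let Bill announce $B_bq$. The states then alive are the $(i,pq)$ with $i\ge k$. One agent's cell at $k$ does not contain $k+1$. On receiving all messages, that agent believes the true value of $o$. The bound on length follows from Lemma 12. ∎
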